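\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\intercal}
\newcommand{\tb}{\theta_{\rm b}}
\newcommand{\tc}{\theta_{\rm crit}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\title{The BBP transition under adversarial sparse corruption:\\ exact thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one signal in dense noise produces an outlying eigenvalue once its strength $\theta$ exceeds the BBP value $1$. We study how this transition moves when an adversary, who sees both signal and noise, adds a sparse matrix with arbitrary weights. The critical connectivity is of order $\sqrt N$. When the graph of corrupted entries has spectral radius at most $\kappa\sqrt N$, the transition splits in two. Below $\tb=1+\kappa+\sqrt{\kappa^2+2\kappa}$ the adversary can turn the data into pure noise, and no estimator correlates with the signal. Below $\tc=(\sqrt\kappa+\sqrt{1+\kappa})^2$ no test separates a corrupted signal from corrupted noise. Both values are exact minimax testing thresholds over delocalised signals and over symmetric noise laws with a given density at the origin. Principal Component Analysis (PCA) of the signs of the entries attains them, and it recovers the signal above $\tc$. For Gaussian noise and for the dense two-community block model we obtain upper and lower bounds that match for small and for large $\kappa$. For Gaussian noise and corruptions of bounded norm, we also show that na\"ive PCA is exactly optimal once the connectivity exceeds $\sqrt N\log^3N$. The main tool is a sign-flipping Markov process that transports pure noise to the spiked model.
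\end{abstract}

\section{Introduction}

In the spiked Wigner model one observes a rank-one matrix of strength $\theta$ through dense noise. The top eigenvalue leaves the bulk at $\theta=1$, and from that point on the top eigenvector carries information on the signal \cite{BBP,CDF,BGN}. For Gaussian noise and a Gaussian signal, no method does better \cite{PWBM,LM}. The BBP transition is therefore a limit on inference itself, as well as a property of one algorithm.

Adomaityte, Sicuro and Vivo \cite{ASV} recently asked what a practitioner loses by applying PCA to data whose corruption is sparse. For a weighted random graph independent of the signal, their replica analysis gives two thresholds. At $\tb$ the signal leaves the bulk, and at $\tc$ it overtakes a structural outlier of the graph. They offer these values as a benchmark for methods that exploit sparsity. This leaves open what the best such method can achieve, and in particular whether the two thresholds reflect a weakness of PCA or a real loss of information.

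In the model of Ref.~\cite{ASV} most entries are noiseless, so essentially no information is lost. We therefore keep the dense noise of the BBP model and add the sparse corruption to it:
\begin{equation}\label{eq:model}
A=Y+J,\qquad Y_{ij}=\frac{\theta}{\sqrt N}\,x_ix_j+Z_{ij}\quad(i\neq j).
\end{equation}
Dividing by $\sqrt N$ gives the normalisation of Ref.~\cite{ASV}. We make no statistical assumption on $J$. Its support and weights may be chosen after $x$ and $Z$ have been seen.

We prove that at connectivity of order $\sqrt N$ the two thresholds bind every procedure, efficient or not. If the support graph of $J$ may have spectral radius $\kappa\sqrt N$, their minimax values solve
\begin{equation}\label{eq:main}
\tb+\frac1{\tb}=2+2\kappa,\qquad \tc+\frac1{\tc}=2+4\kappa .
\end{equation}

Achievability follows from Weyl's inequality applied to $\sgn(A)$. The substance of the result is that this simple bound cannot be improved. Moving one eigenvalue is not enough for the adversary, who has to defeat all statistics at once while changing only about $N^{3/2}$ entries. We construct such an attack as a Markov process in the signal strength. It flips the sign of the entry $(i,j)$ at a rate proportional to the posterior mean of $x_ix_j$. Its cost is half the integral of the Bayes-optimal overlap, and
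\[
\int_1^\theta\Big(1-\frac1{s^2}\Big)\,ds=\theta+\frac1\theta-2
\]
is precisely the distance between the BBP outlier and the bulk.

\subsection{Related works}

Spikes in sparse random noise are studied in Refs.~\cite{ASV,FAV,DFW}. For dense non-Gaussian noise without corruption, the optimal spectral method first applies the score function to each entry \cite{LKZ,PWBM}. Robust PCA \cite{CLMW,CSPW} separates a low-rank matrix from a sparse one by convex programming, and our measure of sparsity is that of Ref.~\cite{CSPW}. Those guarantees do not address signals at the BBP scale.

Clipped scores and the minimax role of the median go back to Huber \cite{Huber}. Rieder \cite{Rieder} developed the theory for shrinking contamination neighbourhoods. The least favourable attacks in these works treat the observations one at a time.

The closest literature concerns robust community detection and synchronisation. Moitra, Perry and Wein \cite{MPW} showed that a monotone adversary shifts the threshold of the sparse block model. Algorithms that work near or down to the spectral threshold under a sufficiently small amount of corruption appear in Refs.~\cite{MS,DdNS,MRW}. For the accuracy attainable under corruption, see Refs.~\cite{LiuM,IS,HHMRS}. To our knowledge, the exact amount of adaptive sparse corruption that can be tolerated at each signal strength has not been determined before in a spiked model.

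Transporting a law along a prescribed path by solving a continuity equation is a classical idea \cite{DM}. Discrete flow models \cite{Camp} do this with jump rates obtained by averaging conditional rates over a posterior. We average the signed flux before taking its negative part, and the resulting cancellation makes the coupling optimal. The use of weak side information to break the sign symmetry is borrowed from Refs.~\cite{DAM,LM}.

\subsection{Outline}

Section~\ref{sec:model} defines the model and the inference tasks. Section~\ref{sec:results} states the general results, and Section~\ref{sec:special} applies them to Laplace noise, dense graphs and Gaussian noise. Section~\ref{sec:concl} lists what remains open. Every statement labelled Result is a theorem, and the proofs are in the Appendices.

\section{The model}\label{sec:model}

The matrices in Eq.~\eqref{eq:model} are symmetric with zero diagonal, and $\theta>0$ is fixed as $N\to\infty$. Scalar functions act on the off-diagonal entries one by one. We write $\|\cdot\|$ for the Euclidean and operator norms, $u_\pm=\max(\pm u,0)$, and $[u]_b=\max(-b,\min(u,b))$.

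The variables $Z_{ij}$, $i<j$, are independent with density $f$. We assume that $f$ is even, positive and absolutely continuous, with $f'\in L^1$. The score $\ell=-f'/f$ is then odd. Averages and probabilities under $f$ are written $\E_f$ and $\PP_f$.

The signal is independent of $Z$. It is \emph{delocalised} if $\|x\|^2/N\to1$ in probability and $\PP(\|x\|_\infty\le N^{1/5})\to1$. Our positive results hold for every delocalised signal. Unless stated otherwise, our negative results use the \emph{Gaussian signal} $x\sim\mathcal N(0,I_N)$, which is delocalised.

\subsection{The corruption}

Let $\mu(J)$ be the largest eigenvalue of the adjacency matrix $(\mathbf 1_{J_{ij}\ne0})_{ij}$. This is the sparsity parameter of Ref.~\cite{CSPW}, and it is the structural eigenvalue of Ref.~\cite{ASV} for unit weights. It is subadditive in $J$. If the graph has mean degree $c$ and maximum degree $k_{\max}$, then
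\[
c\le\mu(J)\le k_{\max}.
\]
An \emph{adversary with budget $\kappa>0$} is a random matrix $J$, with arbitrary dependence on $(x,Z)$, such that $\mu(J)\le\kappa\sqrt N$. The weights are unrestricted.

\subsection{The inference tasks}

\begin{description}
\item[Visibility] The signal is \emph{visible} if one test separates $Y+J$ from the clean noise $Z$, with vanishing error, for every adversary $J$. It is \emph{erasable} if, for some adversary, the total variation distance between the laws of $Y+J$ and $Z$ tends to zero.
\item[Detection] The signal is \emph{detectable} if one test separates $Y+J$ from $Z+J'$, with vanishing error, for all adversaries $J,J'$. It is \emph{undetectable} if, for some $J,J'$, the total variation distance between these laws tends to zero.
\item[Recovery] The signal is \emph{recoverable} if there are $\delta>0$ and a unit vector $v(A)$ such that $\PP((v^\T x)^2\ge\delta N)\to1$ for every adversary. It is \emph{unrecoverable} if, for some adversary, every unit vector $v(A)$ has $(v^\T x)^2/N\to0$ in probability.
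\end{description}

\section{Main results}\label{sec:results}

For $u\ge0$, let $\Theta(u)=1+u/2+\sqrt{u+u^2/4}$. This is the root $\theta\ge1$ of $\theta+1/\theta-2=u$.

\begin{result}[Exact thresholds]\label{res:exact}
Let
\[
\tb=\Theta(2\kappa)=1+\kappa+\sqrt{\kappa^2+2\kappa},\qquad
\tc=\Theta(4\kappa)=\big(\sqrt\kappa+\sqrt{1+\kappa}\big)^2 .
\]
\begin{enumerate}
\item[(i)] For every noise density with $f(0)\ge1/2$, every delocalised signal is visible if $\theta>\tb$. It is detectable and recoverable if $\theta>\tc$. The top eigenpair of $\sgn(A)$ performs all three tasks.
\item[(ii)] For the density $f(y)=\frac12e^{-|y|}$, the Gaussian signal is undetectable if $\theta<\tc$. It is erasable and unrecoverable if $\theta<\tb$.
\end{enumerate}
\end{result}

The condition on $f(0)$ only fixes the unit of measurement. Thus $\tb$ and $\tc$ are the exact visibility and detection thresholds for a practitioner who knows the scale of the noise but not its shape.

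Result~\ref{res:exact} follows from two statements that hold for each noise law.

\begin{result}[Spectral guarantee]\label{res:upper}
Let $\psi$ be odd with $|\psi|\le1$. Put $\sigma=(\E_f\psi^2)^{1/2}$ and $a=\theta\,\E_f[\psi\ell]$. Suppose that $a>\sigma$, and let
\[
\gamma_\psi=\frac{(a-\sigma)^2}{a}.
\]
The top eigenvalue of $\psi(A)$ makes every delocalised signal visible if $\gamma_\psi>2\kappa$, and detectable if $\gamma_\psi>4\kappa$. In the latter case, for every adversary, the top unit eigenvector $v$ satisfies
\[
\frac{(v^\T x)^2}{N}\ge\frac{\gamma_\psi-4\kappa}{a}-o_P(1).
\]
\end{result}

We write $\gamma_-(\theta)$ for the supremum of $\gamma_\psi$ over such $\psi$, and set it to zero if there is none.

\begin{result}[The attack]\label{res:lower}
Let $\sigma_t^2=\E_f[\ell]_t^2$ and
\begin{equation}\label{eq:gplus}
\gamma_+(\theta)=\theta\int_0^\infty\Big(1-\frac1{\theta^2\sigma_t^2}\Big)_+\PP_f(|\ell|>t)\,dt .
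\end{equation}
The Gaussian signal is undetectable if $\gamma_+(\theta)<4\kappa$. It is erasable and unrecoverable if $\gamma_+(\theta)<2\kappa$.
\end{result}

The two results together imply $\gamma_-\le\gamma_+$.

\begin{remark}[Square-root sensitivity]
For Laplace noise, the classical attack shrinks the signal entry by entry and lowers $\theta$ by $2\kappa$. It reaches the BBP point only if $\theta\le1+2\kappa$. The true threshold $\tb$ is larger for every $\kappa$, and $\tb-1\sim\sqrt{2\kappa}$ as $\kappa\to0$. The adversary saves by removing only the part of the signal that can be inferred from the data.
\end{remark}

\begin{remark}[Recovery]
Result~\ref{res:exact} places the minimax recovery threshold in $[\tb,\tc]$. Since $\tc-1\le2(\tb-1)$, this fixes its distance from the BBP value within a factor of two. We do not determine it exactly at the critical connectivity.
\end{remark}

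\section{Special cases}\label{sec:special}

\subsection{The Laplace setup and dense graphs}

For any density, the choice $\psi=\sgn$ gives $\sigma=1$ and $a=2f(0)\theta$. Since $(a-1)^2/a$ increases for $a>1$, Result~\ref{res:upper} yields Result~\ref{res:exact}(i). For Laplace noise we have $\ell=\sgn$ and $\sigma_t=\min(t,1)$. Hence
\[
\gamma_+(\theta)=\int_0^\theta(1-s^{-2})_+\,ds=\frac{(\theta-1)_+^2}{\theta},
\]
and Result~\ref{res:lower} yields Result~\ref{res:exact}(ii).

The same method applies to the two-community block model. Here $x$ is uniform on $\{\pm1\}^N$, and each edge $ij$ is present independently with probability $\frac12(1+\theta x_ix_j/\sqrt N)$. The null model is $G(N,\frac12)$. The adversary may add and delete edges, provided that the graph of edited pairs has spectral radius at most $\kappa\sqrt N$.

\begin{result}[Block model]\label{res:sbm}
Let $\theta>1$, and let $q(s)$ be the largest solution of $q=\E\tanh(s^2q+s\sqrt q\,\xi)$, where $\xi\sim\mathcal N(0,1)$. The communities are detectable and recoverable if $4\kappa<(\theta-1)^2/\theta$. No test detects them with vanishing error if $4\kappa>\int_1^\theta q(s)\,ds$. In particular, the critical budget for detection is
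\[
\kappa=(1+o(1))\frac{(\theta-1)^2}{4}\quad(\theta\downarrow1),\qquad
\kappa=(1+o(1))\frac\theta4\quad(\theta\to\infty).
\]
\end{result}

\subsection{The Gaussian setup}

In this subsection $f$ is the standard Gaussian density, so that $\ell(y)=y$.

\begin{result}[Critical connectivity]\label{res:gauss}
Both $\gamma_-$ and $\gamma_+$ satisfy
\[
\gamma_\pm(\theta)=\frac{(1+o(1))(\theta-1)^2}{\sqrt{2\log\frac1{\theta-1}}}\quad(\theta\downarrow1),\qquad
\gamma_\pm(\theta)=\sqrt{\tfrac2\pi}\,\theta-2+o(1)\quad(\theta\to\infty).
\]
The detection threshold is therefore $1+(2+o(1))\sqrt\kappa\,\log^{1/4}(1/\kappa)$ as $\kappa\to0$, and $\sqrt{2\pi}\,(2\kappa+1)+o(1)$ as $\kappa\to\infty$.
\end{result}

The bounds are also close at intermediate strength. At $\theta=2$, numerical evaluation gives $\gamma_\psi\approx0.308$ for $\psi(y)=[y/0.85]_1$, against $\gamma_+\approx0.315$.

We finally return to the cost of ignoring sparsity. Na\"ive PCA has no guarantee unless the corruption is bounded in norm. In the next statement we therefore replace the budget on $\mu(J)$ by two constraints of the kind used in Ref.~\cite{ASV}.

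\begin{result}[When na\"ive PCA is optimal]\label{res:pca}
Fix $\lambda_0>0$. Allow all adversaries with $\|J\|\le\lambda_0\sqrt N$ and at most $k_{\max}$ nonzero entries per row.
\begin{enumerate}
\item[(i)] If $k_{\max}=o(\sqrt N)$, then PCA of the clipped entries detects and recovers every delocalised signal with $\theta>1$.
\item[(ii)] If $k_{\max}\ge\sqrt N\log^3N$, the thresholds of na\"ive PCA are optimal. The top eigenpair of $A$ makes every delocalised signal visible for $\theta>\Theta(\lambda_0)$, and detectable and recoverable for $\theta>\Theta(2\lambda_0)$. The Gaussian signal is erasable for $\theta<\Theta(\lambda_0)$, and undetectable and unrecoverable for $\theta<\Theta(2\lambda_0)$.
\end{enumerate}
\end{result}

Below connectivity $\sqrt N$, knowing that the corruption is sparse restores the BBP threshold. Slightly above $\sqrt N$, the same knowledge improves none of the three thresholds, although almost every entry is uncorrupted.

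\section{Conclusions and Outlook}\label{sec:concl}

Under adaptive corruption of connectivity $\sqrt N$, the BBP transition separates into a visibility threshold and a detection threshold. We have computed both exactly in the minimax sense. The scenario found for PCA in Ref.~\cite{ASV} thus has a counterpart that holds for all procedures. In the intermediate regime an outlier is certain to appear, but no test can decide whether the signal or the corruption produced it.

Three questions remain. The first is the exact recovery threshold inside $[\tb,\tc]$. The second is the gap between $\gamma_-$ and $\gamma_+$ for a known noise law such as the Gaussian. The third is the exact constant when the budget is placed on the mean or the maximum degree. By $c\le\mu\le k_{\max}$, our positive results apply to the maximum degree and our negative results to the mean degree, but we have matched them only for $\mu$. It would also be interesting to run the flow on block models of bounded degree.

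\appendix

\section{Spectral estimates}\label{app:A}

Limits of random quantities are in probability. For matrices, $o_P$ and $O_P$ refer to the operator norm unless another norm is shown. Constants $C$ do not depend on $N$.

Any coupling defines an adversary, through the conditional law of $J$ given $(x,Z)$. It is enough to meet the budget with probability tending to one, since we can set $J=0$ on the exceptional event.

We use two known facts.

\paragraph{Spiked Wigner matrices \cite{CDF,BGN,KY}.}
Let $\sqrt N\,W$ be symmetric, with i.i.d.\ centred entries of variance one above the diagonal, either bounded or Gaussian. A diagonal part of $W$ of norm $o_P(1)$ is immaterial. Then $\|W\|\to2$ and the semicircle law holds. Let $u$ be a unit vector independent of $W$, and let $M=\sigma W+auu^\T$ with $\sigma,a>0$. Then
\begin{equation}\label{eq:bbp}
\lambda_{\max}(M)\to2\sigma+\frac{(a-\sigma)_+^2}{a},\qquad
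u^\T(z-M)^{-1}u\to\frac{g}{1-ag}.
\end{equation}
Here $z$ is any fixed number above the first limit, and $g$ is the smaller root of $1/g+\sigma^2g=z$. The spectral measure of $M$ at $u$ converges weakly to a measure with no atom in $[-2\sigma,2\sigma]$.

\paragraph{Matrix Freedman inequality \cite{Tropp,BGM}.}
Let $X$ be the final value of a martingale of symmetric $N\times N$ matrices started at zero. Suppose that the jumps have norm at most $R$ and that the predictable quadratic variation has norm at most $v$. Then
\[
\PP(\|X\|\ge u)\le2N\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).
\]
This holds in discrete time and for compensated jump processes. In our applications each jump changes one symmetric pair of entries, so the quadratic variation is diagonal. Consequently,
\begin{equation}\label{eq:freed}
\begin{gathered}
\text{if the jumps are $O(\log^2N)$ and each entry has predictable variance $O(N^{-1/10})$,}\\
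\text{then }\|X\|=o_P(\sqrt N).
\end{gathered}
\end{equation}

Since $f'\in L^1$, translations of $f$ are differentiable in $L^1$:
\begin{equation}\label{eq:L1}
\int\big|f(y-u)-f(y)\big(1+u\ell(y)\big)\big|\,dy=o(u)\qquad(u\to0).
\end{equation}
The next lemma therefore applies to the model \eqref{eq:model} with $h=\theta\ell$.

\begin{lem}\label{lem:spike}
Let $x$ be delocalised and let $\E_f|h|<\infty$. Suppose that, given $x$, the entries $Y_{ij}$ are independent with densities $p_{ij}$. Suppose also that, with probability tending to one and uniformly in $i<j$,
\[
\Big\|p_{ij}-f\Big(1+\frac{x_ix_j}{\sqrt N}h\Big)\Big\|_{L^1}\le o(1)\frac{|x_ix_j|}{\sqrt N}.
\]
If $\phi$ is bounded and $\E_f\phi=0$, then there is a Wigner matrix $W$, independent of $x$, such that
\[
\frac{\phi(Y)}{\sqrt N}=(\E_f\phi^2)^{1/2}\,W+\E_f[\phi h]\,\frac{xx^\T}{N}+o_P(1).
\]
\end{lem}

\begin{proof}
Given $x$, couple each $Y_{ij}$ maximally with a variable $Z'_{ij}$ of density $f$, independently over pairs. Then $Z'$ is independent of $x$, and $\PP(Y_{ij}\ne Z'_{ij}\mid x)\le CN^{-1/10}$. By \eqref{eq:freed}, the matrix $\phi(Y)-\phi(Z')$ is within $o_P(\sqrt N)$ of its conditional mean. That mean has entries $(\E_f[\phi h]+o(1))x_ix_j/\sqrt N$. The $o(1)$ terms contribute $o(\sqrt N)$ in Frobenius norm, and the missing diagonal has norm $o(1)$.
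\end{proof}

\paragraph{Proof of Result~\ref{res:upper}.}
We have $|\psi(A_{ij})-\psi(Y_{ij})|\le2\cdot\mathbf 1_{J_{ij}\neq0}$, so $\|\psi(A)-\psi(Y)\|\le2\kappa\sqrt N$. Let $\lambda$ be the top eigenvalue of $\psi(\cdot)/\sqrt N$ evaluated on the observed matrix. By Lemma~\ref{lem:spike} and Eq.~\eqref{eq:bbp}, up to $o_P(1)$,
\[
\lambda=2\sigma\ \text{ for }Z,\qquad
\lambda\le2\sigma+2\kappa\ \text{ for }Z+J',\qquad
\lambda\ge2\sigma+\gamma_\psi-2\kappa\ \text{ for }Y+J .
\]
Thresholding $\lambda$ proves the two testing claims. For $Y+J$, Lemma~\ref{lem:spike} also gives
\[
\lambda=\frac{v^\T\psi(A)v}{\sqrt N}\le2\sigma+a\frac{(v^\T x)^2}N+2\kappa+o_P(1).
\]
Comparing with the lower bound on $\lambda$ proves the overlap estimate. \qed

\section{The sign-flipping flow}\label{app:B}

In this Appendix we prove Result~\ref{res:lower}. Fix a small $\epsilon>0$ and a large $b$. For $0\le t\le b$, put
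\[
h_t=\theta[\ell]_t,\qquad \dot h_t=\theta\,\sgn(\ell)\,\mathbf 1_{|\ell|>t},\qquad s_t=\theta\sigma_t,\qquad z_t=1+s_t^2+\epsilon .
\]
The functions $h_t$ and $\dot h_t$ are odd and bounded, $h_t=\int_0^t\dot h_\tau\,d\tau$, and $\E_fh_t^2=s_t^2$.

We define an auxiliary law $\PP_t$ for a triple $(x,S,Y)$. The signal $x$ is Gaussian, and $\bar x_i=[x_i]_{\log N}$. The side information is $S=\sqrt\epsilon\,x+\xi$, where $\xi$ is a standard Gaussian vector independent of $(x,Y)$. Given $x$, the entries $Y_{ij}$ are independent with densities
\[
f(y)\Big(1+\frac{\bar x_i\bar x_j}{\sqrt N}h_t(y)\Big).
\]
These densities are positive for large $N$. The event $x\ne\bar x$ has probability smaller than any power of $1/N$. Because $h_t$ is odd, the magnitudes $|Y_{ij}|$ are i.i.d.\ and independent of $(x,S)$, with a law that does not depend on $t$.

We write $\langle\cdot\rangle_t$ for the posterior mean given $(S,Y)$ under $\PP_t$, and we set
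\[
w_t=\langle\bar x\rangle_t,\qquad M_t=h_t(Y)/\sqrt N .
\]
Note that $\|w_t\|_\infty\le\log N$. By Jensen's inequality, all moments of $\langle\|x\|^2\rangle_t/N$ and of $\|w_t\|^2/N$ are bounded uniformly in $t$ and $N$.

\subsection{The posterior}

\begin{lem}\label{lem:post}
For each $t\in(0,b]$, the following hold under $\PP_t$.
\begin{enumerate}
\item[(i)] $\|(z_t-M_t)w_t-\sqrt\epsilon\,S\|=o_P(\sqrt N)$.
\item[(ii)] $\|\langle\bar x\bar x^\T\rangle_t-w_tw_t^\T\|_F=o_P(N)$.
\item[(iii)] $\|w_t\|^2/N\to q_\epsilon(s_t)$, where $0<q_\epsilon(s)<1$ and $q_\epsilon(s)\to(1-s^{-2})_+$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $t$. The posterior density of $x$ is locally Lipschitz and has Gaussian decay. The gradient $D$ of its logarithm has components
\[
D_i=\sqrt\epsilon\,S_i-(1+\epsilon)x_i+\mathbf 1_{|x_i|<\log N}\sum_j\frac{M_{ij}\bar x_j}{1+M_{ij}\bar x_i\bar x_j}.
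\]
When $x=\bar x$, the sum equals
\[
(Mx)_i-x_i\sum_jM_{ij}^2x_j^2+O(N^{-1/2}\log^5N).
\]
The variables $NM_{ij}^2$ depend only on $|Y_{ij}|$. They are thus bounded, i.i.d.\ and independent of $x$, with mean $s^2$. So $\sum_jM_{ij}^2x_j^2-s^2$ has second moment $O(1/N)$, and it is independent of $x_i$. It follows that
\[
D=\sqrt\epsilon\,S-(z-M)x+R,\qquad \E\|R\|^2=O(\log^{10}N).
\]

Let $\mathcal C$ be the posterior covariance of $x$. Integration by parts gives $\langle D\rangle=0$ and $\langle D(x-\langle x\rangle)^\T\rangle=-I$. These identities read
\[
(z-M)\langle x\rangle=\sqrt\epsilon\,S+\langle R\rangle,\qquad
(z-M)\,\mathcal C=I+\big\langle R\,(x-\langle x\rangle)^\T\big\rangle .
\]
Replacing $x$ by $\bar x$ has a negligible effect, so the first identity proves (i).

Lemma~\ref{lem:spike} and Eq.~\eqref{eq:bbp} apply to $M$ with $\sigma=s$ and $a=s^2$. They give
\[
\lambda_{\max}(M)\to2s+(s-1)_+^2\le1+s^2.
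\]
Hence $z-M\succeq\epsilon/2$ with probability tending to one. The right side of the second identity has Frobenius norm $o_P(N)$, so $\|\mathcal C\|_F=o_P(N)$. This proves (ii).

For (iii), use (i), the independence of $\xi$ from $(x,Y)$, and Eq.~\eqref{eq:bbp}:
\[
\frac{x^\T w}N=\frac\epsilon N\,x^\T(z-M)^{-1}x+o_P(1)\to\frac{\epsilon g}{1-s^2g}.
\]
The equation $1/g+s^2g=z$ is equivalent to $(1-g)(1-s^2g)=\epsilon g$. The limit is therefore $q_\epsilon(s):=1-g$. The smaller root $g$ lies in $(0,1)$ and tends to $\min(1,s^{-2})$ as $\epsilon\downarrow0$. By the moment bounds, $x^\T w/N$ also converges in $L^1$. Taking its conditional expectation given $(S,Y)$ proves (iii).
\end{proof}

\subsection{Construction of the flow}

Write $e=\{i,j\}$ for a pair and $\bar x_e=\bar x_i\bar x_j$. Under $\PP_t$, the conditional density of $Y$ given $S$, relative to pure noise, is
\[
L_t(Y)=\E\Big[\prod_e\Big(1+\frac{\bar x_e\,h_t(Y_e)}{\sqrt N}\Big)\,\Big|\,S\Big],
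\]
where the expectation is over $x$ with $Y$ held fixed. This is Lipschitz in $t$. For almost every $t$ we have $\partial_tL_t=\sum_eB_e$, where
\[
B_e(Y)=\frac{\dot h_t(Y_e)}{\sqrt N}\,\E\Big[\bar x_e\prod_{e'\ne e}\Big(1+\frac{\bar x_{e'}h_t(Y_{e'})}{\sqrt N}\Big)\,\Big|\,S\Big].
\]
Let $Y^e$ be $Y$ with the sign of $Y_e$ reversed. Then $B_e(Y^e)=-B_e(Y)$.

Sample $S$ from its marginal law, and sample a pure noise matrix $Y(0)$ \emph{independently} of $S$. Let $Y(t)$ be the Markov process that reverses the sign of entry $e$ at rate
\begin{equation}\label{eq:rate}
r_e(t,Y)=\frac{(B_e(Y))_-}{L_t(Y)}
=\frac1{\sqrt N}\bigg(\dot h_t(Y_e)\Big\langle\frac{\bar x_e}{1+\bar x_eh_t(Y_e)/\sqrt N}\Big\rangle_t\bigg)_- .
\end{equation}
Given $S$ and the magnitudes, this is a chain on a finite set of sign patterns. It starts from the uniform law and has rates $r_e\le CN^{-1/2}\log^2N$. The function $L_t$ solves its forward equation, because $L_0=1$ and
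\[
\sum_e\big[r_e(t,Y^e)L_t(Y^e)-r_e(t,Y)L_t(Y)\big]=\sum_e\big[(B_e)_+-(B_e)_-\big]=\partial_tL_t(Y).
\]
By uniqueness for linear differential equations, $(S,Y(t))$ has exactly its $\PP_t$ law for every $t$. From now on $w_t$ and $M_t$ are evaluated at $(S,Y(t))$.

Next, sample $x$ from the posterior given $(S,Y(b))$, conditionally independently of the rest of the path. Then $(x,S,Y(b))\sim\PP_b$. Finally, given $x$, couple each $Y_{ij}(b)$ maximally with a variable $Y_{ij}$ of density $f(\,\cdot-\theta x_ix_j/\sqrt N)$, independently over pairs. The pair $(x,Y)$ has the law in Eq.~\eqref{eq:model}.

\subsection{The cost}

By Eq.~\eqref{eq:rate} and Lemma~\ref{lem:post}(ii), the matrix of rates at time $t$ is within $o_P(\sqrt N)$, in Frobenius norm, of the matrix with entries
\[
\frac{\big(w_iw_j\,\dot h_t(Y_{ij})\big)_-}{\sqrt N}
=\frac{|w_i||w_j|\,|\dot h_t(Y_{ij})|-w_iw_j\,\dot h_t(Y_{ij})}{2\sqrt N}.
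\]
Here $w=w_t$ and $Y=Y(t)$. For any bounded function $\chi$, Lemma~\ref{lem:spike} gives $\chi(Y(t))=(\E_f\chi)\mathbf 1\mathbf 1^\T+O_P(\sqrt N)$. Multiplying on both sides by a diagonal matrix with entries $w_i$ or $|w_i|$ enlarges the error by a factor of at most $\log^2N$. Let $|w_t|$ denote the vector of absolute values. For every bounded $\phi$ we obtain
\begin{equation}\label{eq:drift}
\frac{\big(\phi(Y_e(t))\,r_e\big)_e}{\sqrt N}
=\E_f\big[\phi|\dot h_t|\big]\frac{|w_t||w_t|^\T}{2N}-\E_f\big[\phi\dot h_t\big]\frac{w_tw_t^\T}{2N}+o_P(1).
\end{equation}
The left side and the two explicit terms have Frobenius norm at most $C(1+\langle\|x\|^2\rangle_t/N)$. The error is thus bounded in $L^2$ uniformly in $t$. It therefore tends to zero in $L^1(dt\otimes d\PP)$, and Eq.~\eqref{eq:drift} can be integrated over time.

Let $K_e(t)$ count the flips of $e$ up to time $t$. By \eqref{eq:freed}, the matrix with entries $\int_0^t\phi(Y_e(\tau-))\,(dK_e-r_e\,d\tau)$ is $o_P(\sqrt N)$. We use this together with Eq.~\eqref{eq:drift} in two ways.

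First take $\phi=1$. We have $\E_f\dot h_t=0$, and an entry that has changed has been flipped at least once. So for fixed $t_1<t_2$,
\begin{equation}\label{eq:cost}
\frac{\mu\big(Y(t_2)-Y(t_1)\big)}{\sqrt N}\le\frac{\|K(t_2)-K(t_1)\|}{\sqrt N}
\le\frac12\int_{t_1}^{t_2}\E_f|\dot h_t|\,\frac{\|w_t\|^2}N\,dt+o_P(1).
\end{equation}
Next take $\phi$ odd. A flip changes $\phi(Y_e)$ by $-2\phi(Y_e)$, and $\E_f[\phi|\dot h_\tau|]=0$. Hence
\begin{equation}\label{eq:move}
\frac{\phi(Y(t))-\phi(Y(0))}{\sqrt N}=\int_0^t\E_f[\phi\dot h_\tau]\,\frac{w_\tau w_\tau^\T}{N}\,d\tau+o_P(1).
\end{equation}

By Lemma~\ref{lem:post}(iii), the right side of Eq.~\eqref{eq:cost} converges to $\mathsf c(t_2)-\mathsf c(t_1)$, where
\[
\mathsf c(t)=\frac\theta2\int_0^tq_\epsilon(s_\tau)\,\PP_f(|\ell|>\tau)\,d\tau .
\]
For the last step of the coupling, put $\mathsf c_*=\frac\theta2\E_f(|\ell|-b)_+$. On the event $x=\bar x$, Eq.~\eqref{eq:L1} gives
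\[
\PP\big(Y_{ij}\ne Y_{ij}(b)\mid x\big)\le(\mathsf c_*+o(1))\frac{|x_ix_j|}{\sqrt N}.
\]
These events are independent given $x$, so \eqref{eq:freed} yields $\mu(Y-Y(b))\le(\mathsf c_*+o_P(1))\sqrt N$.

As $\epsilon\downarrow0$ and then $b\to\infty$, we have $\mathsf c_*\to0$ and, by dominated convergence, $\mathsf c(b)\to\gamma_+(\theta)/2$.

Suppose that $\gamma_+<4\kappa$. Choose $\epsilon$ and $b$ so that $\mathsf c_*<\kappa$ and $\mathsf c(b)+\mathsf c_*<2\kappa$. By continuity there is $t\in[0,b]$ with
\[
\mathsf c(t)<\kappa,\qquad \mathsf c(b)-\mathsf c(t)+\mathsf c_*<\kappa .
\]
The matrix $Y(t)$ is then within budget of both the pure noise $Y(0)$ and the spiked matrix $Y$. The signal is undetectable.

Suppose that $\gamma_+<2\kappa$. Choose $\epsilon$ and $b$ so that $\mathsf c(b)+\mathsf c_*<\kappa$. The corruption $J=Y(0)-Y$ is within budget and produces pure noise. The signal is erasable.

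\subsection{The corrupted matrix does not reveal the signal}

A matrix with the law of pure noise could still be correlated with $x$, for instance through its top eigenvector. We now show that $Y(0)$ is not. For a random vector $u$, define
\[
V(u)=\frac1N\,\E\big\|\E[uu^\T\mid Y(0)]\big\|=\sup_v\frac{\E(v^\T u)^2}{N}.
\]
The supremum is over measurable functions $v$ of $Y(0)$ with $\|v\|\le1$. Since $S$ is independent of $Y(0)$, we have $V(S)=(1+\epsilon)/N$.

Fix $t>0$ and put $M^0=h_t(Y(0))/\sqrt N$. Then $\|M^0\|\to2s_t\le z_t-\epsilon$. Let $G=(z_t-M^0)^{-1}$ if $\|M^0\|\le z_t-\epsilon/2$, and let $G=0$ otherwise. The matrix $G$ is a function of $Y(0)$, and $\|G\|\le2/\epsilon$.

Insert Eq.~\eqref{eq:move}, with $\phi=h_t$, into Lemma~\ref{lem:post}(i). This gives
\[
w_t=G\Big(\sqrt\epsilon\,S+\int_0^t\alpha_\tau w_\tau\,d\tau\Big)+\Delta,\qquad
\alpha_\tau=\E_f[h_t\dot h_\tau]\,\Big[\frac{w_\tau^\T w_t}{N}\Big]_1,
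\]
with $\|\Delta\|=o_P(\sqrt N)$. The clipping in $\alpha_\tau$ is harmless by Lemma~\ref{lem:post}(iii) and the moment bounds, and it ensures $|\alpha_\tau|\le C$. All the other terms are $O(\sqrt N)$ in $L^4$, so $\E\|\Delta\|^2=o(N)$.

If $v$ is a function of $Y(0)$, then so is $Gv$. The Cauchy--Schwarz inequality now gives
\[
V(w_t)\le o(1)+C\int_0^tV(w_\tau)\,d\tau ,
\]
with $C$ independent of $t$. Since $V(w_\tau)\le1$, the reverse Fatou lemma shows that $\bar V(t)=\limsup_NV(w_t)$ satisfies $\bar V(t)\le C\int_0^t\bar V$. By Gronwall's lemma, $\bar V(b)=0$.

Finally, $x$ is conditionally independent of $Y(0)$ given $(S,Y(b))$. Therefore
\[
V(\bar x)\le V(w_b)+\frac1N\,\E\big\|\langle\bar x\bar x^\T\rangle_b-w_bw_b^\T\big\|_F\to0,
\]
by Lemma~\ref{lem:post}(ii) and the moment bounds. The signal is unrecoverable from $A=Y(0)$. This completes the proof of Result~\ref{res:lower}. \qed

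\section{Derivations for the special cases}\label{app:C}

\subsection{The block model}

We prove Result~\ref{res:sbm}. Take Laplace noise and $b=1$ in Appendix~\ref{app:B}, let $x$ be uniform on $\{\pm1\}^N$, and use $s=\theta t$ as the time variable. Then $\sgn Y(s)$ is the signed adjacency matrix of the block model of strength $s$. The positive claim follows from Lemma~\ref{lem:spike} exactly as in the proof of Result~\ref{res:upper}.

For the negative claim, draw $\epsilon$ uniformly from $[0,N^{-1/2}]$ and regard it as part of $S$. The construction of the flow is unchanged. The derivation of Eq.~\eqref{eq:cost} used only part (ii) of Lemma~\ref{lem:post}, which we now verify for this prior. For any bounded prior, the posterior covariance in a Gaussian channel satisfies $\frac{d}{d\epsilon}\E\Tr\mathcal C=-\E\|\mathcal C\|_F^2$ \cite{PP}. We apply this conditionally on $Y$. Since $\Tr\mathcal C\le N$, averaging over $\epsilon$ gives $\E\|\mathcal C\|_F^2\le N^{3/2}$. So Eq.~\eqref{eq:cost} holds, with integrand $\|w_s\|^2/N$.

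It remains to bound this integrand. Put $Q_N(s)=N^{-2}\,\E\|\langle xx^\T\rangle_s\|_F^2\in[0,1]$. Then $\E\|w_s\|^2/N\le Q_N(s)^{1/2}$. Let $m_e$ be the posterior mean of $x_ix_j$ given $S$ and all entries other than $e$. It differs from $\langle x_ix_j\rangle_s$ by $O(N^{-1/2})$. Using $\partial_sL_s=\sum_eB_e$ and averaging over the sign of $Y_e$, we find
\[
\frac d{ds}\E\log L_s=\frac1{\sqrt N}\sum_e\E\Big[m_e\operatorname{artanh}\frac{s\,m_e}{\sqrt N}\Big]=\frac{Ns}2\big(Q_N(s)+o(1)\big).
\]
The mutual information satisfies
\[
I(x;Y(s)\mid S)=\frac{Ns^2}4-\E\log L_s+o(N).
\]
It differs from $I(x;Y(s))$ by at most $I(x;S)\le\sqrt N$. The theorem of Deshpande, Abbe and Montanari \cite{DAM}, written in integrated form, states that
\[
\frac1NI(x;Y(s))\to\int_0^s\frac u2\big(1-q(u)^2\big)\,du .
\]
Hence $\int_0^suQ_N(u)\,du\to\int_0^suq(u)^2\,du$ for every $s$. Since $Q_N$ is bounded, it converges weakly to $q^2$ on $[0,\theta]$. For $\delta>0$ we have $2Q_N^{1/2}\le Q_N/(q+\delta)+q+\delta$. Integrating and letting $\delta\downarrow0$ gives
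\[
\limsup_N\E\mathcal T\le\frac12\int_0^\theta q(s)\,ds,\qquad
\mathcal T:=\frac12\int_0^\theta\frac{\|w_s\|^2}N\,ds .
\]

Recall that $q=0$ on $[0,1]$, and suppose that $\int_1^\theta q<4\kappa$. By Markov's inequality there is $\delta>0$ such that $\PP(\mathcal T\le2\kappa-4\delta)\ge\delta$ for large $N$. The integrand $\|w_s\|^2/N$ is at most one. On this event, some point $s_*$ of a fixed grid of mesh at most $\delta$ therefore splits $\mathcal T$ into two parts, each at most $\kappa-\delta$.

Apply Eq.~\eqref{eq:cost} at the grid points. With probability at least $\delta-o(1)$, the graph $\sgn Y(s_*)$ is within budget of both endpoints. Let both adversaries output it in that case, and do nothing otherwise. The two errors of any test then sum to at least $\delta-o(1)$.

The asymptotics follow from $\E\tanh(r+\sqrt r\,\xi)=r-r^2+O(r^3)$, which gives $q(s)\sim2(s-1)$ as $s\downarrow1$, and from $q(s)\to1$ as $s\to\infty$. \qed

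\subsection{Gaussian noise at the critical connectivity}

We prove Result~\ref{res:gauss}. Since $\gamma_-\le\gamma_+$, it is enough to bound $\gamma_-$ from below and $\gamma_+$ from above.

Let $\theta=1+\tau$ with $\tau\downarrow0$, and define $t_*$ by $\theta\sigma_{t_*}=1$. Since $1-\sigma_t^2=e^{-(1+o(1))t^2/2}$ as $t\to\infty$, we have $t_*\sim\sqrt{2\log(1/\tau)}$. The substitution $s=\theta\sigma_t$ gives $\theta\,\PP_f(|\ell|>t)\,dt=\sigma_t\,ds/t$. Therefore
\[
\gamma_+\le\frac1{t_*}\int_1^\theta(1-s^{-2})\,ds\le\frac{\tau^2}{t_*}.
\]
For the lower bound take $\psi=[\ell]_b/b$, with $b=(1+\delta)t_*$ and $\delta>0$ fixed. Then $1-\sigma_b^2=o(\tau)$ and $\sigma_b^2\le\E_f[\ell\,[\ell]_b]\le1$. This gives $\gamma_\psi=(1+o(1))\tau^2/b$. Now let $\delta\downarrow0$.

For $\theta\to\infty$, the choice $\psi=\sgn$ gives $\gamma_-\ge\sqrt{2/\pi}\,\theta-2$. Using $\sigma_t\le t$ in Eq.~\eqref{eq:gplus},
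\[
\gamma_+\le\sqrt{\tfrac2\pi}\,\theta-\int_0^\infty\min(1,s^{-2})\,\PP_f(|\ell|>s/\theta)\,ds=\sqrt{\tfrac2\pi}\,\theta-2+o(1).
\]
Both functions $\gamma_\pm$ are nondecreasing in $\theta$. Solving $\gamma_\pm=4\kappa$ gives the stated thresholds. \qed

\subsection{Optimality of na\"ive PCA}

We prove Result~\ref{res:pca}. For (i), apply Result~\ref{res:upper} with $\psi=[\ell]_b/b$. If $\theta>1$, then $a>\sigma$ for large $b$, and $\kappa$ may be taken arbitrarily small. The positive half of (ii) is the proof of Result~\ref{res:upper} applied to $A$ itself, with $\sigma=1$, $a=\theta$, and $\lambda_0$ in place of $2\kappa$.

For the negative half we design a dense attack and then use a small part of the noise to make it sparse. Fix a small $\delta>0$ and put $\varsigma=\sqrt{1-\delta^2}$. Let $G$ be a GOE matrix with off-diagonal variance one, and set
\[
H=\frac\theta{\sqrt N}xx^\T+\varsigma G .
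\]
Adding independent $\mathcal N(0,\delta^2)$ variables to the off-diagonal entries of $H$ produces $Y$.

Let $\Lambda$ and $\Lambda'$ be the diagonal matrices of decreasingly ordered eigenvalues of $H$ and $\varsigma G$. The pair $(x,G)$ is rotationally invariant. We may therefore write $H=O\Lambda O^\T$, with $O$ Haar distributed and independent of $(\Lambda,\Lambda',\eta)$, where $\eta=O^\T x$. Let $K=\lfloor\log N\rfloor$. Let $\tilde\Lambda$ be $\Lambda$ with each of its first $K$ entries replaced by $(\Lambda_{11}+\Lambda_{22})/2$.

Put $\gamma_\delta=(\theta-\varsigma)_+^2/\theta$. Interlacing, the semicircle law and Eq.~\eqref{eq:bbp} give
\[
\frac{\|\Lambda-\Lambda'\|}{\sqrt N}\to\gamma_\delta,\qquad
\frac{\|\Lambda-\tilde\Lambda\|}{\sqrt N}\to\frac{\gamma_\delta}2 .
\]
With probability tending to one, both differences have trace norm at most $C\sqrt N\log N$. Indeed, the first is nonnegative with trace $\theta\|x\|^2/\sqrt N$, and the second has rank at most $K$.

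\paragraph{Sparsification.}
Let $H_k=O\Lambda_kO^\T$ for $k=1,2$, where $\Lambda_1-\Lambda_2$ is diagonal with trace norm at most $C\sqrt N\log N$. With probability tending to one, $\max_{ij}O_{ij}^2\le C\log N/N$. The entries of $H_2-H_1$ are then at most $CN^{-1/2}\log^2N$ in absolute value.

Conditionally on all the variables above, and independently for $i<j$, couple $\mathcal N((H_1)_{ij},\delta^2)$ maximally with $\mathcal N((H_2)_{ij},\delta^2)$. Let $J$ be the matrix of differences. Each entry of $J$ is nonzero with probability at most $CN^{-1/2}\log^2N$. By the Chernoff bound, all degrees are below $\sqrt N\log^3N$ with probability tending to one.

The conditional mean of $J$ is the off-diagonal part of $H_2-H_1$. The entries of $J$ have Gaussian tails, so they can be truncated at $\log^2N$ with negligible effect. Then \eqref{eq:freed} gives
\[
\|J\|\le\|\Lambda_1-\Lambda_2\|+o_P(\sqrt N).
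\]
A sparse adversary can thus replace the spectrum $\Lambda_1$ by $\Lambda_2$ at this cost in norm.

\paragraph{The three attacks.}
The matrix $O\Lambda'O^\T$ has the law of $\varsigma G$. Replacing $\Lambda$ by $\Lambda'$ therefore erases the signal if $\gamma_\delta<\lambda_0$. Replacing both $\Lambda$ and $\Lambda'$ by their average makes the signal undetectable if $\gamma_\delta<2\lambda_0$.

If $\gamma_\delta<2\lambda_0$, the adversary can also replace $\Lambda$ by $\tilde\Lambda$. The observation is then $O\tilde\Lambda O^\T$ plus independent noise, off the diagonal. Let $R$ be an independent uniform element of $\mathrm O(K)\times\{\pm1\}^{N-K}$. It commutes with $\tilde\Lambda$. Replacing $O$ by $OR$ thus leaves the observation unchanged and preserves all joint laws. For every unit vector $v(A)$,
\[
\E(v^\T x)^2=\E(v^\T OR\eta)^2\le\E\max\Big(\frac{\|x\|^2}K,\ \max_{k>K}\eta_k^2\Big)=o(N).
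\]
The last step uses two facts. By interlacing, all eigenvalues of $H/\sqrt N$ other than the first lie within $o_P(1)$ of the bulk. The limiting spectral measure at $x/\|x\|$ has no atom there. So the signal is unrecoverable.

Since $\gamma_\delta\to(\theta-1)_+^2/\theta$ as $\delta\downarrow0$, the proof is complete. \qed

\end{document}
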